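\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{example}[defi]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{lemma}[defi]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title[A sharp threshold for leaf-centric tree sources]{A Sharp Threshold for Laws of Large Numbers in Upper-Bounded Leaf-Centric Tree Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a leaf-centric binary tree source in which, for large $n$, every split of $n$ leaves has probability at most $C/n$. No relation between the split distributions of different sizes is assumed. We prove that if $C<3$, then the source has an entropy rate and limiting fringe subtree frequencies, and its number of distinct fringe subtrees satisfies a law of large numbers. For $C=3$, all three conclusions can fail. The threshold comes from an extremal problem on sums of integers. For arbitrary $C$, the fringe subtree frequencies are asymptotically mixtures of at most $C$ fixed ones, and this bound is optimal up to a constant factor.
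\end{abstract}

\maketitle

\section{Introduction}

A node of a rooted tree, together with everything below it, forms a \emph{fringe subtree}. The number of distinct fringe subtrees is the size of the minimal DAG of the tree, a standard compressed representation. For a random binary search tree with $n$ leaves, its mean has order $n/\log n$ \cite{FGM,Dev}. Wagner \cite{Wa} proved a law of large numbers for it, with a constant proportional to the entropy rate of the model.

Binary search trees are a special case of \emph{leaf-centric binary tree sources} \cite{KYS,ZYK}. Such a source builds a tree $T_n$ with $n$ leaves by sending $i$ leaves to the left and $n-i$ to the right with probability $\sigma(i,n-i)$, and continuing independently on both sides. Binary search trees correspond to $\sigma(i,n-i)=1/(n-1)$. Seelbach Benkner, Lohrey and Wagner \cite{SLW} study the number $F_n$ of distinct fringe subtrees of $T_n$ for classes of sources that are defined only by inequalities. One of these classes consists of the \emph{upper-bounded} sources with
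\begin{equation}\label{eq:C}
\sigma(i,n-i)\le C/n\qquad\text{for all large $n$ and all $1\le i<n$,}
\end{equation}
where $C$ is a constant. They show that $\E F_n\in\Theta(n/\log n)$ for every such source.

We ask \emph{for which $C$ the inequality \eqref{eq:C} alone forces a law of large numbers}. The inequality permits very irregular sources, since the split distribution may be chosen afresh for each size. Nevertheless the question has an exact answer: $C<3$.

Our positive results need less than \eqref{eq:C}. Let $h_n$ be the entropy, in bits, of the root split of $T_n$, and define the \emph{sparsity} of the source by
\[
\kappa(\sigma)=\limsup_{n\to\infty}\, n\,2^{-h_n}\in[1,\infty].
\]
Thus $\log_2\kappa(\sigma)$ is the upper limit of the Kullback--Leibler divergence of the root split from the uniform one. Condition \eqref{eq:C} implies $\kappa(\sigma)\le C$. We prove the following.
\begin{itemize}
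\item[(a)] If $\kappa(\sigma)<3$, then the frequency of each fringe subtree converges to a constant. The source has an entropy rate $h>0$ and the asymptotic equipartition property. Moreover,
\[
\frac{F_n}{n\,y(h^{-1}\log_2 n)}\to1\quad\text{in }L^1,
\]
where $y(z)\in\Theta(1/z)$ is the limiting number, per leaf, of fringe subtrees with more than $z$ leaves (Theorem~\ref{thm:main}).
\item[(b)] There is a source satisfying \eqref{eq:C} with $C=3$ that has neither limiting frequencies nor an entropy rate, and for which $F_n/\E F_n$ does not tend to $1$ in probability (Theorem~\ref{thm:sharp}).
\item[(c)] If $\kappa(\sigma)<\infty$, then the frequencies approach the convex hull of at most $\kappa(\sigma)$ fixed vectors, which we call phases. For every $d\ge2$, some source satisfying \eqref{eq:C} with $C=11d$ has at least $d$ phases (Theorem~\ref{thm:phases}).
\end{itemize}

The constant $3$ is of arithmetic origin. If $3\mid n$, then about a third of the splits of $n$ have both parts divisible by $3$. If $3\nmid n$, then about a third have neither part divisible by $3$. A source that uses only these splits carries one bit of information about $n$ from the root down to the fringe. The main step of this paper is to show that no two disjoint sets of integers do better than one third, even approximately and on a long finite range of scales (Lemma~\ref{lem:add}).

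\medskip
\paragraph{\bf Related work}
Kieffer, Yang and Szpankowski \cite{KYS} asked for conditions under which a tree source has an entropy rate, and Zhang, Yang and Kieffer \cite{ZYK} point out that it often has none. Limiting fringe distributions go back to Aldous \cite{Ald}. The closest general result that we know is due to Holmgren, Ischebeck and Janson \cite{HIJ}, who prove laws of large numbers for fringe functionals of split trees. In that model a single random vector of proportions governs the splits at all sizes. Here the rescaled splits need not converge at all. Neither setting contains the other, as binomial splits have infinite sparsity. For the class \eqref{eq:C} as a whole, we know of no earlier result on $F_n$ beyond the bounds on the mean in \cite{SLW}.

Several of our steps adapt known ideas. The passage from equipartition to $F_n$ follows \cite{Wa} and uses the pair counting of \cite{RW,SW}. The proof of Lemma~\ref{lem:add} starts from the inclusion--exclusion by which the number of monochromatic Schur triples in a two-coloured finite group depends only on the sizes of the colour classes \cite{Dat,CCS}. Our sets need not cover the integers, and their densities may vary with the scale, so a further argument is required. The iteration in Lemma~\ref{lem:holder} is modelled on H\"older estimates for nonlocal equations \cite{Sil}. The bound on the number of phases is analogous to Blackwell's decomposition of finite inhomogeneous Markov chains \cite{Bla}.

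\section{Preliminaries}

We write $\log$ for $\log_2$ and $\N=\{1,2,\dots\}$. Shannon entropy is denoted by $H$.

\subsection{Trees and sources}

Trees are rooted and ordered, and each inner node has two children. The \emph{size} $|t|$ of a tree is its number of leaves. The size of a node $v$ is that of its fringe subtree $t[v]$. There are at most $4^z$ trees of size at most $z$.

A source is a function $\sigma\colon\N^2\to[0,1]$ with $\sum_{i=1}^{n-1}\sigma(i,n-i)=1$ for all $n\ge2$. The left subtree of $T_n$ has size $U_n$, where $\PP(U_n=i)=\sigma(i,n-i)$. Given $U_n=i$, the two subtrees are independent copies of $T_i$ and $T_{n-i}$. Put $P_\sigma(t)=\PP(T_{|t|}=t)$, $h_n=H(U_n)$ and $h_1=0$.

Let $X_{n,k}$ count the nodes of $T_n$ of size $k$, and let $Y_{n,z}$ count those of size greater than the real number $z$. A \emph{toll} is a nonnegative function $\varphi$ on trees. Its \emph{additive functional} $\Phi(t)=\sum_v\varphi(t[v])$ satisfies
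\begin{equation}\label{eq:toll}
\E\Phi(T_n)=\sum_m \E X_{n,m}\,\E\varphi(T_m).
\end{equation}
On trees of positive probability, $-\log P_\sigma$ is the additive functional whose toll is minus the logarithm of the probability of the root split. Hence, as in \cite{KYS},
\begin{equation}\label{eq:H}
H(T_n)=\sum_m\E X_{n,m}\,h_m .
\end{equation}
Counting trees also gives $H(T_n)\le2n$.

\subsection{Sources of finite sparsity}

A split of high entropy cannot be concentrated on a small set.

\begin{lemma}\label{lem:spread}
Suppose that $h_n\ge\log(n/C)$, and let $S\subseteq\{1,\dots,n-1\}$.
\begin{itemize}
\item[(i)] If $|S|\le\varepsilon n$ with $0<\varepsilon<1$, then $\PP(U_n\in S)\le\rho(\varepsilon):=\frac{1+\log C}{\log(1/\varepsilon)}$.
\item[(ii)] For $0<\delta<1/C$ there is $\beta>0$, depending only on $C$ and $\delta$, such that $\PP(U_n\in S)\ge1-\beta$ implies $|S|\ge\delta n$.
\end{itemize}
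\end{lemma}

\begin{proof}
Let $p=\PP(U_n\in S)>0$, and let $H_2$ be the binary entropy function. Then $h_n\le H_2(p)+p\log|S|+(1-p)\log n$, so
\[
p\log(n/|S|)\le\log C+H_2(p).
\]
Part (i) follows from $H_2\le1$, and part (ii) from $H_2(p)\to0$ as $p\to1$.
\end{proof}

The next bound is a version of the estimate for weakly-balanced sources in \cite{SLW}.

\begin{lemma}\label{lem:Y}
Let $z\ge1$ and $0<\gamma<1/2$. If $\PP(\min\{U_m,m-U_m\}\ge\gamma m)\ge1/2$ for all $m>z$, then $\E Y_{n,z}\le2n/(\gamma z)$. In particular, if $\kappa(\sigma)<\infty$, there is $c\ge1$ such that
\begin{equation}\label{eq:Y}
\E Y_{n,z}\le cn/z\qquad\text{for all $n$ and all $z\ge1$.}
\end{equation}
\end{lemma}

\begin{proof}
By induction, a tree of size $n$ has at most $\max\{0,n/x-1\}$ nodes whose children both have size at least $x$. For $x=\gamma z$, the expected number of these nodes is at least $\E Y_{n,z}/2$ by \eqref{eq:toll}. This proves the first claim.

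For the second, take $C>\kappa(\sigma)$ and choose $\gamma$ with $\rho(2\gamma)\le1/2$. By Lemma~\ref{lem:spread}(i), the first claim applies to all large $z$. For bounded $z$, use $Y_{n,z}\le n$.
\end{proof}

From now on, $c$ is the constant in \eqref{eq:Y}. Summing over the ranges $2^jz<m\le2^{j+1}z$ gives
\begin{equation}\label{eq:logtail}
\sum_{m>z}\E X_{n,m}\log m\le 6cn\,\frac{\log z}{z}\qquad(z\ge2).
\end{equation}

\subsection{Blocks and harmonic functions}

For integers $n>K\ge1$, the \emph{$K$-blocks} of $T_n$ are its maximal fringe subtrees of size at most $K$. They partition the leaves, and there are $Y_{n,K}+1\le2Y_{n,K}$ of them. Given their sizes $m_1,m_2,\dots$, they are independent copies of $T_{m_1},T_{m_2},\dots$.

Let $\nu_{n,K}(i)$ be the probability that a uniformly chosen leaf of $T_n$ lies in a $K$-block of size $i$. If $\kappa(\sigma)<\infty$, then \eqref{eq:Y} yields
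\begin{equation}\label{eq:small}
\nu_{n,K}([1,x])\le \frac{2x\,\E Y_{n,K}}{n}\le\frac{2cx}{K}.
\end{equation}

\begin{defi}[harmonic functions]
A function $u\colon\N\to\mathbb R$ is \emph{harmonic above $K$} if
\[
n\,u(n)=\E\bigl[U_n\,u(U_n)+(n-U_n)\,u(n-U_n)\bigr]\qquad\text{for all }n>K.
\]
\end{defi}

This is harmonicity for the Markov chain of sizes on the path to a random leaf, see \cite[Section~4.1]{Haas}. A function on $\{1,\dots,K\}$ has a unique extension that is harmonic above $K$. By induction on $n$, it is given by
\begin{equation}\label{eq:mean}
u(n)=\sum_{i\le K}\nu_{n,K}(i)\,u(i)\qquad(n>K).
\end{equation}
If a toll vanishes on trees of size greater than $K$, then $n\mapsto\E\Phi(T_n)/n$ is harmonic above $K$. In particular,
\[
g_n(k):=k\,\E X_{n,k}/n\in[0,1]
\]
is harmonic above $k$ as a function of $n$.

\section{Below the Threshold}

\begin{theorem}\label{thm:main}
Let $\kappa(\sigma)<3$. Then the limits $x_k=\lim_n\E X_{n,k}/n$ exist, and the following statements hold.
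\begin{itemize}
\item[(a)] For every tree $t$, the number of fringe subtrees of $T_n$ equal to $t$, divided by $n$, converges in $L^1$ to $x_{|t|}P_\sigma(t)$.
\item[(b)] The number $h=\sum_kx_kh_k$ lies in $(0,2]$, and $H(T_n)=hn+\mathcal O(n^{1-\alpha})$ for some $\alpha>0$. Moreover, $-n^{-1}\log P_\sigma(T_n)\to h$ in $L^1$.
\item[(c)] The function $y(z)=\sum_{k>z}x_k$ satisfies $1/z\le y(z)\le c/z$ for $z\ge1$, and
\[
\frac{F_n}{n\,y(h^{-1}\log n)}\to1\quad\text{in }L^1.
\]
\end{itemize}
\end{theorem}

The proof has three stages. We solve an extremal problem for sets of integers, deduce that bounded harmonic functions converge, and then return to trees. The first two lemmas are stated for $d$ sets or functions because Section~\ref{sec:phases} needs them in that form. Theorem~\ref{thm:main} uses only $d=2$.

\subsection{Disjoint sets with many representations}

For $A\subseteq\N$, put
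\[
r_A(n)=|\{i\in A: n-i\in A\}|\qquad\text{and}\qquad A(x)=|\{i\in A:i<x\}|.
\]

\begin{lemma}\label{lem:add}
Let $d\ge2$ and $\delta>1/\max\{3,d\}$. There is $\Lambda=\Lambda(d,\delta)$ with the following property. If $D\ge1$ and $A_1,\dots,A_d\subseteq\N$ are finite, nonempty, pairwise disjoint sets with
\[
r_{A_l}(n)\ge\delta n-D\qquad\text{for all $l$ and all $n\in A_l$,}
\]
then $\min_l\max A_l\le\Lambda D$.
\end{lemma}

\begin{proof}
Let $M=\min_l\max A_l$. For $0\le x\le M$, let $n$ be the least element of $A_l$ with $n\ge x$. Then
\begin{equation}\label{eq:dens}
A_l(x)=A_l(n)\ge r_{A_l}(n)\ge\delta x-D.
\end{equation}
Taking $x=M$ and using disjointness, we get $d(\delta M-D)\le M$. This settles the case $\delta>1/d$.

In the remaining case, $d=2$ and $\delta=\frac13+2\eta$ with $0<\eta\le\frac1{12}$. Write $A=A_1$ and $B=A_2$. For $s>0$, we measure the density of $A$ at scale $1/s$ by
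\[
a(s)=s\sum_{n\in A}e^{-sn}=s^2\int_0^\infty A(x)e^{-sx}\,dx.
\]
Define $b(s)$ from $B$ in the same way, and let $f=a+b$. Disjointness gives $0\le f\le s/(e^s-1)\le1$. We will show that $f$ increases at a definite rate in $\ln s$ between the scales $M$ and $D$, which limits the ratio $M/D$. Differentiating the two expressions for $f$ gives
\begin{equation}\label{eq:der}
\begin{aligned}
s^2\sum_{n\in A\cup B}ne^{-sn}&=f-sf',\\
s^3\int_0^\infty x\bigl(A(x)+B(x)\bigr)e^{-sx}\,dx&=2f-sf'.
\end{aligned}
\end{equation}

Exactly $2A(n)-r_A(n)$ integers $i\in[1,n-1]$ satisfy $i\in A$ or $n-i\in A$, and none of them is counted by $r_B(n)$. Hence $r_A(n)\ge r_B(n)+2A(n)-n$. For $n\in B$ we have $r_B(n)\ge n/3-D$, and therefore
\[
r_A(n)+r_B(n)\ge2A(n)-\frac n3-2D\qquad(n\in B).
\]
The same holds with $A$ and $B$ exchanged. Multiply these inequalities by $s^2e^{-sn}$ and sum over $n\in A\cup B$. The left side is at most $a^2+b^2$. On the right, we use
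\begin{align*}
\sum_{n\in B}A(n)e^{-sn}+\sum_{n\in A}B(n)e^{-sn}
&=\sum_{(i,j)\in A\times B}e^{-s\max\{i,j\}}\\
&=s\int_0^\infty A(x)B(x)e^{-sx}\,dx.
\end{align*}
Together with \eqref{eq:der}, this yields
\begin{equation}\label{eq:lap}
a^2+b^2\ge2s^3\int_0^\infty A(x)B(x)e^{-sx}\,dx-\frac{f-sf'}3-2Ds.
\end{equation}

We may assume $M>D/\eta$. By \eqref{eq:dens}, both $A(x)$ and $B(x)$ are at least $(\frac13+\eta)x$ on $J=[D/\eta,M]$, and they lie in $[0,x]$ for all $x\ge0$. Thus
\[
\Bigl(A(x)-\frac x3\Bigr)\Bigl(B(x)-\frac x3\Bigr)\ge\eta^2x^2-x^2\,\mathbf 1_{x\notin J}\qquad(x\ge0).
\]
Integrating against $s^3e^{-sx}$ and using \eqref{eq:der}, we obtain
\[
s^3\int_0^\infty A(x)B(x)e^{-sx}\,dx\ge\frac{2f-sf'}3-\frac29+2\eta^2-\tau(s),
\]
where $\tau(s)=\int_0^{sD/\eta}z^2e^{-z}\,dz+\int_{sM}^\infty z^2e^{-z}\,dz$. We substitute this into \eqref{eq:lap} and rearrange:
\begin{equation}\label{eq:ode}
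\frac{sf'}3\ge\Bigl(a-\frac13\Bigr)\Bigl(\frac23-a\Bigr)+\Bigl(b-\frac13\Bigr)\Bigl(\frac23-b\Bigr)+4\eta^2-2\tau(s)-2Ds.
\end{equation}

The lower bound on $J$ also shows that
\[
\min\{a(s),b(s)\}\ge\Bigl(\frac13+\eta\Bigr)\int_{sD/\eta}^{sM}ze^{-z}\,dz.
\]
Hence there is $R=R(\eta)$ such that $R/M\le s\le1/(RD)$ implies $a,b\ge\frac13$ and $2\tau(s)+2Ds\le\eta^2$. Since $a+b\le1$, we then also have $a,b\le\frac23$, so both products in \eqref{eq:ode} are nonnegative. It follows that $sf'(s)\ge9\eta^2$ on this range. If $M>R^2D$, integration gives $9\eta^2\ln(M/(R^2D))\le1$. Thus $M/D$ is bounded in terms of $\eta$ alone.
\end{proof}

For the multiples of $3$ and their complement, the densities are $\frac13$ and $\frac23$, so both products in \eqref{eq:ode} vanish.

\subsection{Convergence of harmonic functions}

If a harmonic function with values in $[0,1]$ is close to $1$ at $n$, then it is close to $1$ at both parts of a typical split of $n$. This brings its level sets within reach of Lemma~\ref{lem:add}.

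\begin{lemma}\label{lem:sep}
Let $d\ge2$ and $\kappa(\sigma)<\max\{3,d\}$. There are $\varepsilon\in(0,1)$ and $L,N\in\N$ with the following property. If $K\ge N$ and $u_1,\dots,u_d\ge0$ are harmonic above $K$ with $\sum_lu_l\le1$, then for some $l$ we have $u_l(n)\le1-\varepsilon$ for all $n>LK$.
\end{lemma}

\begin{proof}
Choose $C>\kappa(\sigma)$ and $\delta$ with $1/\max\{3,d\}<\delta<1/C$, and choose $N$ such that $h_n\ge\log(n/C)$ for $n>N$. Take $\beta$ from Lemma~\ref{lem:spread} and $\Lambda$ from Lemma~\ref{lem:add}. Fix $\gamma\in(0,\frac12)$ with $\gamma+\rho(2\gamma)\le\beta$ and an integer $L>8c\Lambda$. Set
\[
\varepsilon_j=\gamma^{2(L-j)}/3\quad(0\le j\le L),\qquad\varepsilon=\varepsilon_0/2.
\]
Let $M=LK$. The functions $w_l=1-u_l$ are nonnegative and harmonic above $K$. Define
\[
A_{l,j}=\{n\le M:w_l(n)\le\varepsilon_j\}.
\]
These sets increase with $j$. The sets $A_{1,L},\dots,A_{d,L}$ are pairwise disjoint, since $u_l\ge\frac23$ on $A_{l,L}$.

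Suppose that for every $l$ there is $n>M$ with $w_l(n)<\varepsilon$. By \eqref{eq:small}, the measure $\nu_{n,M}$ gives mass at least $\frac12$ to $(M/(4c),M]$. By \eqref{eq:mean}, $w_l$ cannot exceed $\varepsilon_0=2\varepsilon$ throughout this interval. Hence $A_{l,0}$ is nonempty and
\begin{equation}\label{eq:max}
\max A_{l,0}>M/(4c)\qquad\text{for every }l.
\end{equation}

Now let $j<L$ and $n\in A_{l,j}$ with $n>K$. The nonnegative random variable
\[
U_nw_l(U_n)+(n-U_n)w_l(n-U_n)
\]
has mean at most $n\varepsilon_j$. It exceeds $\gamma n\varepsilon_{j+1}$ whenever both parts of the split are at least $\gamma n$ and one of them lies outside $A_{l,j+1}$. By Markov's inequality, this has probability at most $\varepsilon_j/(\gamma\varepsilon_{j+1})=\gamma$. The probability that some part is smaller than $\gamma n$ is at most $\rho(2\gamma)$. So both parts lie in $A_{l,j+1}$ with probability at least $1-\beta$, and Lemma~\ref{lem:spread}(ii) gives $r_{A_{l,j+1}}(n)\ge\delta n$.

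The $L$ sets $\bigcup_l(A_{l,j+1}\setminus A_{l,j})$ with $0\le j<L$ are disjoint subsets of $[1,LK]$. We fix $j$ such that the $j$-th set has at most $K$ elements. Deleting an element from a set destroys at most two representations of $n$. Hence
\[
r_{A_{l,j}}(n)\ge\delta n-2K\qquad\text{for all $l$ and all }n\in A_{l,j},
\]
where the case $n\le K$ is trivial. Lemma~\ref{lem:add} and \eqref{eq:max} now give $LK/(4c)<2\Lambda K$, contradicting the choice of $L$.
\end{proof}

Iteration gives a rate of convergence that is uniform in $K$. We need this uniformity because $F_n$ depends on fringe subtrees whose size grows with $n$.

\begin{lemma}\label{lem:holder}
Let $\kappa(\sigma)<3$. There are $\alpha_0>0$ and $N$ such that for every $K\ge N$ and every $u\colon\N\to[0,1]$ that is harmonic above $K$, the limit $u(\infty)=\lim_nu(n)$ exists and
\[
|u(n)-u(\infty)|\le2(K/n)^{\alpha_0}\qquad\text{for all }n.
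\]
\end{lemma}

\begin{proof}
Take $\varepsilon,L,N$ from Lemma~\ref{lem:sep} with $d=2$. Applying that lemma to pairs $v,1-v$ and rescaling, we obtain the following statement.
\begin{itemize}
\item[($*$)] If a function is harmonic above $K'\ge N$ and takes values in an interval of length $\ell$, then its values on $(LK',\infty)$ lie in an interval of length $(1-\varepsilon)\ell$.
\end{itemize}
Let $\theta=1-\varepsilon/2$, choose an integer $G\ge32c/\varepsilon$, and put $Q=LG$ and $K_j=KQ^j$. Then $\theta\ge\frac12$ and $Q\theta\ge2$. We construct closed intervals $[0,1]=I_0\supseteq I_1\supseteq\cdots$ such that $I_j$ has length $\theta^j$ and contains $u(n)$ for all $n>K_j$.

Suppose that $I_0,\dots,I_j$ are given, and let $K'=GK_j$. For $i\le K'$, let $\tilde u(i)$ be the point of $I_j$ nearest to $u(i)$. Extend $\tilde u$ harmonically above $K'$. By \eqref{eq:mean}, all its values lie in $I_j$. We have $\tilde u=u$ on $(K_j,K']$, and if $j=0$ then $\tilde u=u$ everywhere. If $j\ge1$, $i\le K_j$ and $s\ge1$ is minimal with $i\le K_s$, then both $u(i)$ and $\tilde u(i)$ lie in $I_{s-1}$. Therefore \eqref{eq:mean} and \eqref{eq:small} give, for $n>K'$,
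\begin{align*}
|u(n)-\tilde u(n)|&\le\sum_{s=1}^j\theta^{s-1}\,\frac{2cK_s}{K'}
=\frac{2c}{G}\,\theta^{j-1}\sum_{s=1}^j(Q\theta)^{s-j}\\
&\le\frac{8c}G\,\theta^j\le\frac\varepsilon4\,\theta^j.
\end{align*}
Apply ($*$) to $\tilde u$ and note that $LK'=K_{j+1}$. The values of $u$ on $(K_{j+1},\infty)$ then form a subset of $I_j$ of diameter at most $(1-\varepsilon+\varepsilon/2)\theta^j=\theta^{j+1}$. This provides $I_{j+1}$.

It follows that $u$ converges and that $|u(n)-u(\infty)|\le\theta^j\le2\theta^{j+1}$ for $K_j<n\le K_{j+1}$. This is the claimed bound with $\alpha_0=\log(1/\theta)/\log Q$. For $n\le K$ the bound is trivial.
\end{proof}

\subsection{Laws of large numbers}

\begin{lemma}\label{lem:lln}
Let $\kappa(\sigma)<3$. For each large $n$, let $\varphi_n$ be a toll that is bounded by $n^{1/5}$ and vanishes on trees of size greater than $n^{1/5}$, and let $\Phi_n$ be its additive functional. If $u_n(m)=\E\Phi_n(T_m)/m$ is bounded uniformly in $m$ and $n$, then
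\[
\Phi_n(T_n)/n-u_n(\infty)\to0\quad\text{in }L^1.
\]
\end{lemma}

\begin{proof}
Let $K=\lfloor\sqrt n\rfloor$, and condition on the sizes $m_j$ of the $K$-blocks. Then $\Phi_n(T_n)$ is a sum of independent terms, the $j$-th of which is at most $2m_jn^{1/5}$. Since $\sum_jm_j^2\le Kn$, the conditional variance of $\Phi_n(T_n)/n$ is at most $4n^{-1/10}$.

The conditional mean is $\sum_jm_ju_n(m_j)/n$. Its $L^1$ distance from $u_n(\infty)$ is at most
\[
\sum_i\nu_{n,K}(i)\,|u_n(i)-u_n(\infty)|.
\]
The terms with $i\le n^{1/4}$ contribute $\mathcal O(n^{-1/4})$ by \eqref{eq:small}. The others contribute $\mathcal O(n^{-\alpha_0/20})$ by Lemma~\ref{lem:holder}, because $u_n$ is harmonic above $\lfloor n^{1/5}\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:holder}, applied to $n\mapsto g_n(k)$, shows that $x_k$ exists. The uniform tail bound \eqref{eq:Y} then gives $y(z)=\lim_n\E Y_{n,z}/n\le c/z$. Since the blocks cover all leaves, $Y_{n,z}+1\ge n/z$, and so $y(z)\ge1/z$.

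\smallskip
(a) Apply Lemma~\ref{lem:lln} to the indicator function of $t$, and use \eqref{eq:toll}.

\smallskip
(b) For every $K$, the function $n\mapsto n^{-1}\sum_{m\le K}\E X_{n,m}h_m$ is harmonic above $K$, and by \eqref{eq:H} it takes values in $[0,2]$. For large $K$, Lemma~\ref{lem:holder} shows that it differs from $\sum_{m\le K}x_mh_m$ by at most $4(K/n)^{\alpha_0}$. Since $h_m\le\log m$, the omitted tails of both sums are $\mathcal O(\log K/K)$ by \eqref{eq:logtail} and Fatou's lemma. The choice $K=\lfloor\sqrt n\rfloor$ proves the estimate for $H(T_n)$ with $\alpha=\min\{\alpha_0/2,1/3\}$. It follows that $h\le2$. We have $h>0$ because $h_m\to\infty$ and $y(z)>0$ for all $z$.

Next, truncate the toll of $-\log P_\sigma$ at a fixed size $K$, setting it to $0$ on impossible splits. By Lemma~\ref{lem:lln}, the truncated functional divided by $n$ converges in $L^1$ to $\sum_{m\le K}x_mh_m$. The remainder is nonnegative and has mean $\mathcal O(n\log K/K)$. Letting $K\to\infty$ completes (b).

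\smallskip
(c) Put $k=h^{-1}\log n$. We apply Lemma~\ref{lem:lln} to the toll $k\cdot\mathbf 1_{k<|t|\le k^2}$, for which $u_n\le c$ by \eqref{eq:Y}. Both $k\,\E Y_{n,k^2}/n$ and $k\,y(k^2)$ are at most $c/k$, so
\[
kY_{n,k}/n-k\,y(k)\to0\quad\text{in }L^1.
\]
As $k\,y(k)\ge1$, it remains to prove that $\E|F_n-Y_{n,k}|=o(n/k)$.

Fix $0<\varepsilon<\frac1{10}$ and let $k^\pm=(1\pm\varepsilon)k$. Call a tree $t$ \emph{typical} if
\[
(1-\varepsilon/2)\,h|t|\le-\log P_\sigma(t)\le(1+\varepsilon/2)\,h|t|.
\]
Let $Z$ count the nodes of size greater than $\frac14\log n$ whose fringe subtree is not typical. By (b), $T_m$ is typical with probability tending to $1$. Hence $\E Z=o(n/k)$ by \eqref{eq:toll} and \eqref{eq:Y}.

There are at most $\sqrt n$ trees of size at most $\frac14\log n$. A typical tree of size at most $k^-$ has probability at least $n^{-1+\varepsilon/2}$, so there are at most $kn^{1-\varepsilon/2}$ of those. Therefore
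\begin{equation}\label{eq:Fup}
F_n\le Y_{n,k^-}+Z+\sqrt n+kn^{1-\varepsilon/2}.
\end{equation}

Let $Z'$ count the unordered pairs of nodes that carry the same typical fringe subtree of size greater than $k^+$. Each such tree has probability at most $n^{-1-\varepsilon/4}$. Given $X_{n,m}$, the fringe subtrees of size $m$ are independent copies of $T_m$. Hence
\[
\E Z'\le n^{-1-\varepsilon/4}\sum_{m\ge2}\E X_{n,m}^2\le n^{1-\varepsilon/4}.
\]
A tree that occurs $j\ge1$ times contributes $1\ge j-\binom j2$ to $F_n$. Also $k^+>\frac14\log n$, because $h\le2$. Thus
\begin{equation}\label{eq:Flow}
F_n\ge Y_{n,k^+}-Z-Z'.
\end{equation}

Finally, let $W=\N\cap(k^-,k^+]$ and let $n$ be large. A node with size in $W$ has a parent of some size $m>k^-$. A node of size $m$ has a child with size in $W$ only if its split $U_m$ lies in $W\cup(m-W)$. This set has at most $4\varepsilon k+2\le5\varepsilon m$ elements. By Lemma~\ref{lem:spread}(i) with $C=3$,
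\[
\E(Y_{n,k^-}-Y_{n,k^+})\le2\rho(5\varepsilon)\,\E Y_{n,k^-}\le3c\,\rho(5\varepsilon)\,n/k.
\]
Combining this with \eqref{eq:Fup} and \eqref{eq:Flow}, we get
\[
\limsup_{n\to\infty}\frac kn\,\E|F_n-Y_{n,k}|\le3c\,\rho(5\varepsilon),
\]
and the right side tends to $0$ with $\varepsilon$.
\end{proof}

\begin{example}
For binary search trees, $\kappa(\sigma)=1$, $x_k=2/(k(k+1))$ and $h\approx1.7364$ \cite{KYS}. Thus $y(z)\sim2/z$, and Theorem~\ref{thm:main}(c) gives $F_n\ln n/n\to2h\ln2\approx2.4071$. This is the constant found in \cite{Wa}.
\end{example}

\begin{example}
For every $n$, select at least $34\%$ of the $n-1$ splits in any way, and let $U_n$ be uniform on the selection. Then $\kappa(\sigma)\le1/0.34<3$, so Theorem~\ref{thm:main} applies regardless of how the selections are made.
\end{example}

\begin{example}
The function $y(z)$ in Theorem~\ref{thm:main}(c) cannot in general be replaced by a multiple of $1/z$, even if $\kappa(\sigma)$ is close to $1$. Fix $0<\gamma<\frac13$. For $2^{j^2}<m\le2^{(j+1)^2}$, let $U_m$ be uniform on all splits if $j$ is even, and uniform on $\N\cap[\gamma m,(1-\gamma)m]$ if $j$ is odd. Then $\kappa(\sigma)=1/(1-2\gamma)<3$.

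For a fixed integer $k<n$, assign the value $\min\{i,k\}+\min\{i',k\}-\min\{i+i',k\}$ to each node with split $(i,i')$. These values lie in $[0,k]$, and their sum over $T_n$ telescopes to $n-k$. Dividing by $n$ and passing to the limit gives
\[
\sum_{m>k}x_m\,\E\bigl[\min\{U_m,k\}+\min\{m-U_m,k\}-k\bigr]=1.
\]
Suppose that $z\,y(z)\to\lambda$. Then the measures $\sum_{m>k}kx_m\delta_{m/k}$ converge weakly to $\lambda z^{-2}\,dz$ on $[1,\infty)$. Let $k=2^{j^2}\to\infty$ with $j$ of fixed parity, and let $V$ be uniform on $[0,1]$ or on $[\gamma,1-\gamma]$ accordingly. We obtain
\begin{align*}
1&=\lambda\int_1^\infty\E\bigl[\min\{zV,1\}+\min\{z(1-V),1\}-1\bigr]\frac{dz}{z^2}\\
&=\lambda\,\E\bigl[-V\ln V-(1-V)\ln(1-V)\bigr].
\end{align*}
The last expectation differs for the two choices of $V$, a contradiction. So $\E F_n\log n/n$ does not converge, although $F_n/\E F_n\to1$ in $L^1$.
\end{example}

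\section{At and Above the Threshold}

\subsection{A source at the threshold}

\begin{theorem}\label{thm:sharp}
For every $\varepsilon>0$ there is a source satisfying \eqref{eq:C} with $C=3$ such that neither $\E X_{n,3}/n$ nor $H(T_n)/n$ converges, and
\[
\PP(F_n\le\varepsilon\,\E F_n)\ge1/4\qquad\text{for infinitely many }n.
\]
\end{theorem}

\begin{proof}
Let $N$ be a large integer and $\theta=(\log N)/N$. In this proof, all $\mathcal O$-constants are independent of $N$. Partition $\N$ into the set $\mathcal C$ of powers of $3$ greater than $N$, the set $\mathcal A$ of all other multiples of $3$, and the set $\mathcal B$ of non-multiples of $3$. A split of $n\in\mathcal A\cup\mathcal B$ is \emph{pure} if both parts lie in the same class as $n$. We define the source as follows.
\begin{itemize}
\item For $n\in\mathcal A$ with $n\le N$, the split is $(3,n-3)$, or $(1,2)$ if $n=3$.
\item For $n\in\mathcal B$ with $2\le n\le N$, one part has size $1$ if $n\equiv2\pmod3$ and size $2$ if $n\equiv1\pmod3$. A fair coin decides on which side it is placed.
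\item For $n\in\mathcal A\cup\mathcal B$ with $n>N$, there are at least $n/3-\mathcal O(\log n)$ pure splits. Give probability $3/n$ to as many of them as possible. Distribute the remaining probability, which is $\mathcal O(\log n/n)$, over the other splits with at most $3/n$ on each.
\item For $n\in\mathcal C$, the split is uniform.
\end{itemize}
Then $\sigma(i,n-i)\le3/n$ for $n>N$. By Lemma~\ref{lem:Y} with $\gamma=\frac1{12}$, the bounds \eqref{eq:Y} and \eqref{eq:logtail} hold with $c=24$ for all $z\ge N$.

\smallskip
\emph{Frequencies and entropy.} Call a node a \emph{leak} if its size exceeds $N$ and lies in $\mathcal A\cup\mathcal B$, and its split is not pure. By \eqref{eq:logtail}, the expected number of leaves of $T_n$ below a leak is at most
\[
\sum_{m>N}\E X_{n,m}\cdot\mathcal O\Bigl(\frac{\log m}m\Bigr)\cdot m=\mathcal O(\theta n).
\]
If $n>N$ and $n\notin\mathcal C$, then every $N$-block that is not below a leak has its size in the class of $n$.

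For $m\in\mathcal A$ with $m\le N$, the tree $T_m$ is deterministic and has $m/3$ fringe subtrees of size $3$. For $m\in\mathcal B$ with $m\le N$, it has none. In the latter case $H(T_m)\ge(m-4)/2$ by induction, since for $m\ge5$ the root split contributes one bit and removes at most two leaves.

By \eqref{eq:H}, $H(T_n)$ is the sum of $\sum_{m>N}\E X_{n,m}h_m=\mathcal O(\theta n)$ and the expected total entropy of the $N$-blocks. A block of size $m$ has entropy at most $2m$, and the expected number of blocks is $\mathcal O(n/N)$. For $n>N$ we conclude that
\begin{align}
H(T_n)&=\mathcal O(\theta n),&\E X_{n,3}&\ge(\tfrac13-\mathcal O(\theta))n&&(n\in\mathcal A),\label{eq:A}\\
H(T_n)&\ge(\tfrac12-\mathcal O(\theta))n,&\E X_{n,3}&=\mathcal O(\theta n)&&(n\in\mathcal B).\label{eq:B}
\end{align}
If $N$ is large, then neither $H(T_n)/n$ nor $\E X_{n,3}/n$ converges.

\smallskip
\emph{Distinct fringe subtrees for $n\in\mathcal A$.} Let $n\in\mathcal A$ be large, $k=\frac14\log n$ and $R=\theta^{-1/2}$. Every fringe subtree $t$ of $T_n$ falls under one of the following cases.
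\begin{itemize}
\item $|t|\le k$, or $|t|\le Rk$ and $P_\sigma(t)\ge n^{-1/2}$. There are at most $(1+Rk)\sqrt n$ distinct trees of this kind.
\item $|t|>Rk$. The expected number of such nodes is $\mathcal O(n/(Rk))$.
\item $|t|>k$ and $|t|\notin\mathcal A$. Such a node lies below a leak of size greater than $k$. The expected number of these nodes is at most
\[
\sum_{m>k}\E X_{n,m}\cdot\mathcal O\Bigl(\frac{\log m}m\Bigr)\cdot\frac{24m}k=\mathcal O\Bigl(\frac{n\log k}{k^2}\Bigr).
\]
\item $|t|=m\in\mathcal A\cap(k,Rk]$ and $P_\sigma(t)<n^{-1/2}$. By Markov's inequality and \eqref{eq:A}, $T_m$ has this property with probability at most $H(T_m)/(2k)=\mathcal O(\theta R)$. The expected number of such nodes is thus $\mathcal O(\theta Rn/k)$.
\end{itemize}
Adding up, we obtain
\begin{equation}\label{eq:FA}
\E F_n=\mathcal O(\sqrt\theta\,n/\log n)\qquad\text{for all sufficiently large }n\in\mathcal A.
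\end{equation}

\smallskip
\emph{Failure of concentration.} Let $n\to\infty$ through $\mathcal C$. With probability $\frac23-o(1)$, both parts of the root split lie in $\mathcal B$ and exceed $N$. If $N$ is large, \eqref{eq:B} therefore gives $H(T_n)\ge n/4$ eventually. By \cite[Theorem~4.2]{SLW}, every source satisfies $\E F_n\ge(1+o(1))H(T_n)/(2\log n)$. Hence $\E F_n\ge n/(9\log n)$ for large $n\in\mathcal C$.

Let $\mathcal E$ be the event that both parts of the root split lie in $\mathcal A$ and are at least $\sqrt n$. It has probability $\frac13-o(1)$. Applying \eqref{eq:FA} to the two subtrees gives $\E(F_n\mid\mathcal E)=\mathcal O(\sqrt\theta\,n/\log n)$. By Markov's inequality,
\[
\PP(F_n>\varepsilon\,\E F_n\mid\mathcal E)=\mathcal O(\sqrt\theta/\varepsilon),
\]
which is at most $\frac15$ if $N$ is large. So $\PP(F_n\le\varepsilon\,\E F_n)\ge\frac4{15}-o(1)$ along $\mathcal C$.
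\end{proof}

\subsection{The number of phases}\label{sec:phases}

Above the threshold, convergence can fail, but for finite sparsity it fails only in a finite-dimensional way. Equip $[0,1]^{\N}$ with the metric $\sum_k2^{-k}|a_k-b_k|$, and consider
\[
\hat g_n=(kX_{n,k}/n)_{k\in\N},\qquad g_n=\E\hat g_n=(g_n(k))_{k\in\N}.
\]
Given $X_{n,k}$, the number of copies of a tree $t$ of size $k$ is binomial with parameters $X_{n,k}$ and $P_\sigma(t)$. So $\hat g_n$ determines the frequency of each fringe subtree up to an error that vanishes in $L^1$.

\begin{defi}[phases]
Let $\Delta$ be the closed convex hull of the set of limit points of $(g_n)$. The \emph{phases} of the source are the extreme points of $\Delta$.
\end{defi}

By the Krein--Milman theorem, $\Delta$ is the closed convex hull of the phases. By Milman's converse, every phase is itself a limit point of $(g_n)$, since these limit points form a compact set; see \cite[Section~1]{Phe}. Theorem~\ref{thm:main} shows that there is exactly one phase if $\kappa(\sigma)<3$.

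\begin{theorem}\label{thm:phases}
\leavevmode
\begin{itemize}
\item[(a)] If $\kappa(\sigma)<\infty$, then the source has at most $\kappa(\sigma)$ phases, and the distance from $\hat g_n$ to their convex hull tends to $0$ in $L^1$.
\item[(b)] For every $d\ge2$, some source satisfying \eqref{eq:C} with $C=11d$ has at least $d$ phases.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Say that a sequence of probability measures $\lambda_K$ on $\N$ \emph{escapes} if $\lambda_K([1,x])\to0$ for every $x$. The distance to $\Delta$ is a convex function, and it tends to $0$ along $(g_i)$. Hence, if $(\lambda_K)$ escapes, every limit point of $\sum_i\lambda_K(i)g_i$ lies in $\Delta$.

Suppose that $e_1,\dots,e_d$ are distinct phases with $d>\kappa(\sigma)$, so that $d\ge2$. For each $l$, choose a sequence of sizes $n$ along which $g_n\to e_l$. By a diagonal argument, we may assume that $\nu_{n,K}$ converges along it to a probability measure $\nu^l_K$ for every $K$. By \eqref{eq:small}, $(\nu_K^l)_K$ escapes. By \eqref{eq:mean},
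\begin{equation}\label{eq:bary}
e_l(k)=\sum_{i\le K}\nu^l_K(i)\,g_i(k)\qquad(k\le K).
\end{equation}

We claim that for $l\ne l'$ the overlap $\sum_i\min\{\nu_K^l(i),\nu_K^{l'}(i)\}$ tends to $0$. Otherwise it is at least some $p\in(0,1)$ for infinitely many $K$. For these $K$, let $\lambda_K$ be the normalized minimum of the two measures, and write
\[
\nu_K^l=p\lambda_K+(1-p)\lambda_K',\qquad\nu_K^{l'}=p\lambda_K+(1-p)\lambda_K''
\]
with probability measures $\lambda_K'$ and $\lambda_K''$. All three sequences escape. Passing to a subsequence in \eqref{eq:bary}, we find $z,z',z''\in\Delta$ with $e_l=pz+(1-p)z'$ and $e_{l'}=pz+(1-p)z''$. Extremality forces $e_l=z=e_{l'}$, a contradiction. This proves the claim.

Take $\varepsilon$ and $N$ from Lemma~\ref{lem:sep}. Partition $\{1,\dots,K\}$ into $S_1,\dots,S_d$ by assigning each $i$ to an index $l$ that maximizes $\nu_K^l(i)$. By the claim, we can fix $K\ge N$ such that $\nu_K^l(S_l)>1-\varepsilon$ for all $l$. Let $u_l$ be the harmonic extension above $K$ of the indicator function of $S_l$. Then $\sum_lu_l=1$, and
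\[
\limsup_{n\to\infty}u_l(n)\ge\nu_K^l(S_l)>1-\varepsilon\qquad\text{for every }l.
\]
This contradicts Lemma~\ref{lem:sep}. Hence there are at most $\kappa(\sigma)$ phases, and $\Delta$ is their convex hull.

For the last assertion, condition on the sizes $m_j$ of the $K$-blocks with $K=\lfloor\sqrt n\rfloor$. For fixed $k$ and large $n$, the coordinate $\hat g_n(k)$ has conditional mean $\sum_jm_jg_{m_j}(k)/n$ and conditional variance at most $\sum_jm_j^2/n^2\le n^{-1/2}$. By convexity,
\[
\E\operatorname{dist}(\hat g_n,\Delta)\le o(1)+\sum_i\nu_{n,K}(i)\operatorname{dist}(g_i,\Delta),
\]
and this tends to $0$ by \eqref{eq:small}.

\smallskip
(b) Choose real numbers $\xi_1,\dots,\xi_d$ such that $1,\xi_1,\dots,\xi_d$ are linearly independent over $\mathbb Q$. By Weyl's theorem, the points $i(\xi_1,\dots,\xi_d)$ are equidistributed modulo $1$, uniformly over all products of arcs \cite{KN}. Let $\|\cdot\|$ be the distance to the nearest integer, put $\eta=1/(4d)$, and define
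\[
A_l=\{n\in\N:\|n\xi_l\|\le\eta\text{ and }\|n\xi_j\|>\eta\text{ for all }j\ne l\}.
\]
These sets are infinite and pairwise disjoint. For $n\in A_l$ and $i<n$, the condition $i,n-i\in A_l$ says that $i(\xi_1,\dots,\xi_d)$ lies in a certain product set. Its $l$-th factor is an arc of length at least $\eta$. Every other factor consists of at most two arcs, of total length at least $1-4\eta$. Since $\eta(1-4\eta)^{d-1}>1/(4ed)$ and $4e<11$, there is $N$ such that
\[
r_{A_l}(n)\ge\frac n{11d}\qquad\text{for all $l$ and all $n\in A_l$ with $n>N$.}
\]
For these $n$, let the split be uniform among those with both parts in $A_l$. For all other $n$, let it be uniform among all splits. This source satisfies \eqref{eq:C} with $C=11d$.

For $n\in A_l$ with $n>N$, the measure $\nu_{n,N}$ is supported on $A_l$. Choose a sequence in $A_l$ along which $g_n\to e_l\in\Delta$ and $\nu_{n,N}\to\nu^l_N$. The measures $\nu_N^1,\dots,\nu_N^d$ have disjoint supports, and the matrix $(g_i(k))_{i,k\le N}$ is triangular with unit diagonal. As \eqref{eq:bary} holds with $K=N$, the vectors $e_1,\dots,e_d$ are linearly independent. So $\Delta$ is not the convex hull of fewer than $d$ points.
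\end{proof}

\section{Conclusion and Open Problems}

The bound $\sigma(i,n-i)\le C/n$ for large $n$ guarantees an entropy rate, limiting fringe subtree frequencies and concentration of the minimal DAG size exactly when $C<3$. This is a statement about the whole class: an individual source of larger or infinite sparsity may still have all three properties.

Let $\kappa_d$ be the infimum of the sparsities of sources with at least $d$ phases. Our results give $\kappa_2=3$ and $d\le\kappa_d\le11d$. We know neither the value of $\kappa_3$ nor whether $\kappa_d/d$ converges. It also remains open to find the best exponent $\alpha$ in Theorem~\ref{thm:main}(b) as a function of $\kappa(\sigma)$, and to determine the corresponding threshold for trees in which every inner node has $m\ge3$ children.

\end{document}
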